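\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bo}{\mathbf{0}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

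\begin{document}

\title{A Short Proof of the Central Limit Theorems\\ for Ordinal Pattern Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordinal pattern records how a few successive values of a time series are ranked. Betken, Micali and Schmidt-Hieber showed that pattern frequencies are asymptotically normal if the increments form a linear process. They deduced this from a central limit theorem for relative frequencies under short- and long-range dependence. We give a short, self-contained proof of both cases under weaker assumptions. For long-range dependence, the usual martingale expansion is replaced by one application of the mean value theorem and a doubling inequality.
\end{abstract}

\section{Introduction}

The ordinal pattern $\Pi(\xi_0,\ldots,\xi_r)$ of $r+1$ observations is the permutation $\pi=(\pi_0,\ldots,\pi_r)$ of $\{0,\ldots,r\}$ that sorts them,
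\[
\xi_{\pi_0}\geq \xi_{\pi_1}\geq\cdots\geq\xi_{\pi_r},
\]
where ties are broken by a fixed rule. \citet{BP} used the distribution of these patterns to quantify the complexity of a time series. Limit theorems for their empirical frequencies were obtained in various models by \citet{SK}, \citet{SD} and \citet{Betal}.

\citet{BMS}, henceforth BMS, treat time series whose increments are a linear process. Their main result is a central limit theorem for the relative frequency of the event $\Xb_t\leq\bu$ in a multivariate linear process $(\Xb_t)$. It has a short-range and a long-range dependent case (their Theorems 1 and 2). From it they obtain limit theorems for ordinal patterns (Theorems 3 and 4), and they go on to a change-point test (Theorem 5).

The purpose of this article is to prove these results simply. The long part of the existing argument is the reduction principle under long-range dependence. It says that the sum $T_n$ of the centered indicators minus their linear parts is of smaller order than $n^{1/2+d}$, where $d>0$ is the memory parameter. Following \citet{HH96}, this is usually shown by expanding every summand into infinitely many martingale differences and linearizing each of them. We use no expansion. If $\EE_0$ denotes conditioning on the past, the Cauchy--Schwarz inequality gives
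\[
\|T_{2n}\|_2\leq \sqrt2\,\|T_n\|_2+\|\EE_0T_n\|_2 .
\]
Since $\sqrt2<2^{1/2+d}$, it is enough to bound $\EE_0T_n$. Each summand of $\EE_0T_n$ is a smooth, almost flat function of one small random vector, so the mean value theorem finishes the proof. Under short-range dependence, we approximate the partial sums by a martingale with a single use of dominated convergence.

Section \ref{sec:main} states the limit theorems, numbered as in BMS, and compares the proofs with earlier ones. Section \ref{sec:appl} derives the change-point result. The two cases of the main theorem are proved in Appendices \ref{app:SRD} and \ref{app:LRD}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|U\|_q=(\EE\|U\|^q)^{1/q}$. Gradients are column vectors, and inequalities between vectors hold coordinatewise. Weak convergence in the Skorokhod space is written $\overset{\D[0,1]}{\Longrightarrow}$, and $B$ is a standard Brownian motion. Given innovations $(\Zb_t)$, we set $\F_t=\sigma(\Zb_i:i\leq t)$ and $\EE_t=\EE[\,\cdot\mid\F_t]$.

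\section{Main theoretical results}\label{sec:main}

Throughout, $(\Zb_t)_{t\in\mathbb{Z}}$ are i.i.d.\ centered random vectors in $\RR^\ell$ with a finite, possibly singular, covariance matrix $\Sigma$. For $r\times\ell$ matrices $A_j$ with $\sum_j\|A_j\|^2<\infty$, we consider the linear process
\[
\Xb_t=\sum_{j=0}^\infty A_j\Zb_{t-j}.
\]

\subsection{Central limit theorems for relative frequencies}

Fix a Borel set $K\subset\RR^r$ and put
\[
p=\PP(\Xb_0\in K),\qquad Y_t=\bm1(\Xb_t\in K)-p .
\]
For $k\geq1$, define
\[
F_k(\bx)=\PP\Big(\bx+\sum_{0\leq j<k}A_j\Zb_{-j}\in K\Big),\qquad
\Rb_k=\sum_{j\geq k}A_j\Zb_{k-j},
\]
and let $F_\infty(\bx)=\PP(\bx+\Xb_0\in K)$. The vector $\Rb_k$ is the part of $\Xb_k$ that is known at time $0$. The remaining part is independent of $\F_0$, and therefore
\begin{equation}\label{eq:forecast}
\EE_0Y_k=F_k(\Rb_k)-p .
\end{equation}
Independence also gives
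\begin{equation}\label{eq:conv}
F_k(\bx)=\EE\, F_s\Big(\bx+\sum_{s\leq j<k}A_j\Zb_{-j}\Big),\qquad s\leq k\leq\infty .
\end{equation}

\begin{assumption}\label{ass}
For some integer $s\geq1$, the function $F_s$ is Lipschitz, with constant $L$.
\end{assumption}

By \eqref{eq:conv}, every $F_k$ with $k\geq s$ is then $L$-Lipschitz.

\begin{theorem}[Short-Range Dependence]\label{thm:SRD}
If $\sum_j\|A_j\|<\infty$ and Assumption \ref{ass} holds, then
\[
\frac1{\sqrt n}\sum_{t=1}^{\lfloor n\tau\rfloor}Y_t\overset{\D[0,1]}{\Longrightarrow}\sigma B(\tau),
\qquad \sigma^2=\Var(Y_0)+2\sum_{h=1}^\infty\Cov(Y_0,Y_h),
\]
and the series converges absolutely.
\end{theorem}

\begin{theorem}[Long-Range Dependence]\label{thm:LRD}
Suppose that $j^{1-d}A_j\to A_\infty$ for some $d\in(0,1/2)$, and that Assumption \ref{ass} holds with a continuously differentiable $F_s$. Then $\bv=\nabla F_\infty(\bo)$ exists, the reduction principle
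\begin{equation}\label{eq:reduction}
\Big\|\sum_{t=1}^n\big(Y_t-\bv^\top\Xb_t\big)\Big\|_2=o\big(n^{1/2+d}\big)
\end{equation}
holds, and
\begin{equation}\label{eq:cltLRD}
\frac1{n^{1/2+d}}\sum_{t=1}^nY_t\xrightarrow{\D}\N\big(0,\;C_d\,\bv^\top A_\infty\Sigma A_\infty^\top\bv\big),
\qquad C_d=\frac{\Gamma(d)^2}{\Gamma(2d+2)\cos(\pi d)} .
\end{equation}
\end{theorem}

The next lemma, proved in Appendix \ref{app:aux}, verifies the smoothness hypotheses of both theorems.

\begin{lemma}\label{lem:convex}
Let $K$ be convex. Let $\Ub$ be a random vector in $\RR^r$ such that, for some invertible matrix $M$, the coordinates of $M\Ub$ are independent and have bounded densities. Then $G(\bx)=\PP(\bx+\Ub\in K)$ is Lipschitz. If the densities are also continuous, then $G$ is continuously differentiable.
\end{lemma}

\begin{remark}[Theorems 1 and 2 of BMS]\label{rem:BMS}
Take $\ell=r$ and $K=\{\bx:\bx\leq\bu\}$. BMS write $p_k(\cdot)$ and $p(\cdot)$ for the distribution functions of $\sum_{j=0}^kA_j\Zb_{-j}$ and $\Xb_0$. Thus $F_{k+1}(\bx)=p_k(\bu-\bx)$ and $\bv=-\nabla p(\bu)$.

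Their Theorem 1 assumes that, for some $J$, an invertible linear image of $\sum_{j=0}^JA_j\Zb_{-j}$ has independent coordinates with bounded densities. Lemma \ref{lem:convex} then gives Assumption \ref{ass} with $s=J+1$. Their Theorem 2 assumes that $p_k$ has bounded partial derivatives up to order two for $k\geq s_0$. Then $F_{s_0+1}$ is Lipschitz and continuously differentiable.

Both results are therefore contained in the theorems above. We do not need their conditions that $A_0,\ldots,A_J$ be nonzero, that $A_\infty$ be invertible, that second derivatives exist, or that $\EE\|\Zb_0\|^4<\infty$.
\end{remark}

\subsection{Ordinal patterns}

Let $(\xi_t)_{t\geq0}$ have increments $X_t=\xi_t-\xi_{t-1}=\sum_{j\geq0}b_jZ_{t-j}$. Here the $Z_t$ are real, i.i.d.\ and centered with variance $\sigma_Z^2<\infty$, and not all $b_j$ vanish. Write
\[
\Pi_t=\Pi(\xi_{t-1},\ldots,\xi_{t+r-1}),\qquad \Xb_t=(X_t,\ldots,X_{t+r-1})^\top .
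\]
For $\bx\in\RR^r$ let $y_0=0$ and $y_i=x_1+\cdots+x_i$. Following BMS, define the matrix $V_\pi$ by $(V_\pi\bx)_i=y_{\pi_i}-y_{\pi_{i-1}}$ for $i=1,\ldots,r$. It is invertible, because $V_\pi\bx=\bo$ forces every $y_i$ to equal $y_0=0$. In the absence of ties, $\Pi_t=\pi$ holds exactly when $\Xb_t$ lies in the convex cone $K_\pi=\{\bx:V_\pi\bx\leq\bo\}$.

\begin{theorem}[Short-Range Dependence]\label{thm:opSRD}
Suppose that $\sum_j|b_j|<\infty$ and that $Z_0$ has a bounded density. Let $\T$ be a set of patterns and $I_t=\bm1(\Pi_t\in\T)$. Then
\[
\frac1{\sqrt n}\sum_{t=1}^{\lfloor n\tau\rfloor}(I_t-\EE I_1)\overset{\D[0,1]}{\Longrightarrow}\sigma_\T B(\tau),
\qquad\sigma_\T^2=\Var(I_1)+2\sum_{h=1}^\infty\Cov(I_1,I_{1+h}).
\]
\end{theorem}

\begin{theorem}[Long-Range Dependence]\label{thm:opLRD}
Suppose that $b_j\sim j^{d-1}$ with $d\in(0,1/2)$ and that $Z_0$ has a bounded continuous density. Fix a pattern $\pi$, and let $\tilde p(\bx)=\PP(V_\pi\Xb_1\leq\bx)$ and $\mathbf e=(1,\ldots,1)^\top$. Then
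\[
n^{1/2-d}\Big(\frac1n\sum_{t=1}^n\bm1(\Pi_t=\pi)-\PP(\Pi_1=\pi)\Big)\xrightarrow{\D}
\N\Big(0,\;C_d\,\sigma_Z^2\big(\nabla\tilde p(\bo)^\top V_\pi\mathbf e\big)^2\Big).
\]
\end{theorem}

The variance formula in BMS corresponds to the normalization $\sigma_Z^2=1$.

\begin{proof}[Proof of Theorems \ref{thm:opSRD} and \ref{thm:opLRD}]
After shifting the index of the innovations, we may assume $b_0\neq0$. Set $b_j=0$ for $j<0$. Then $(\Xb_t)$ is a linear process with $\ell=1$, innovations $\Zb_t=Z_{t+r-1}$ and coefficients $A_j=(b_{j-r+1},\ldots,b_j)^\top$.

The vector $\sum_{j<r}A_j\Zb_{-j}$ is the image of $(Z_0,\ldots,Z_{r-1})^\top$ under a triangular matrix with diagonal entries $b_0$. Hence it has a density, and so does $\Xb_t$. Ties and overlaps between the cones can thus be ignored. For $K=\bigcup_{\pi\in\T}K_\pi$, the function $F_r$ is a finite sum of functions covered by Lemma \ref{lem:convex}. Theorem \ref{thm:SRD} now gives Theorem \ref{thm:opSRD}.

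For Theorem \ref{thm:opLRD}, apply Theorem \ref{thm:LRD} with $K=K_\pi$, $A_\infty=\mathbf e$ and $\Sigma=\sigma_Z^2$. Since $F_\infty(\bx)=\tilde p(-V_\pi\bx)$, we have $\bv=-V_\pi^\top\nabla\tilde p(\bo)$.
\end{proof}

\subsection{Related works}

The functions $F_k$ and the identity \eqref{eq:forecast} come from \citet{HH96,HH97}, who introduced the martingale expansion for long-range dependent linear processes. That expansion underlies the reduction principle for causal processes in \citet{GS}, the proof in BMS, and the recent multivariate results of \citet{SOS}. The most economical form of it that we know is the projection method of \citet{Wu03,Wu06}. Other approaches expand bivariate densities, as \citet{GS} do for two-sided processes.

A proof by martingale expansion has four steps. One writes $Y_t=\sum_j(\EE_{t-j}-\EE_{t-j-1})Y_t$, linearizes the $j$-th term in $\Zb_{t-j}$, replaces the resulting random gradient by $\bv$, and sums the errors over $t$ and $j$ by orthogonality. In BMS this produces three remainder terms, two Taylor expansions, and separate estimates for $d<1/4$ and $d\geq1/4$. Our proof of \eqref{eq:reduction} has two steps. It linearizes once, in the whole past $\Rb_k$, and then solves a scalar recursion. There is one remainder term, no martingale, and no case distinction. Several of the cited works also give uniformity in $\bu$, higher-order expansions or results for infinite variance. These are not part of the theorem of BMS and are not treated here.

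The doubling inequality is known. It is the induction step in Proposition 2.1 of \citet{PU05}, who trace the method to \citet{Ib} and use it at the scale $\sqrt n$. At that scale, \citet{Wu02} also studied functionals of linear processes through conditional expectations given the past. Our contribution is the observation that at the scale $n^{1/2+d}$ the inequality is a contraction, so that a first-order estimate without any rate already yields the reduction principle. Asymptotic normality of the linear term is classical \citep{Dav}. BMS quote it from \citet{Chung}, and we include the standard argument.

For short-range dependence, BMS adapt the proof of \citet{Fur}. The shortest earlier route we know is to check the criterion of \citet{Han} and invoke his invariance principle; see Proposition 6 of \citet{GP} for the corresponding maximal martingale approximation. Appendix \ref{app:SRD} condenses this route and includes the proof of the criterion in the case needed. Its ingredients are known: Doob's inequality is applied lag by lag as in \citet{Wu07}, and shifted sums are compared with unshifted ones as in \citet{PU06}. Since indicators are bounded, the approximation reduces to the single estimate \eqref{eq:approx}, with no truncation parameter or iterated limit.

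\section{Application to change-point detection}\label{sec:appl}

Let $r=2$ and fix a set $\T$ of patterns. Cut the series into $n_b$ blocks of length $m+2$, and let
\[
\hat q_j=\frac1m\sum_{i=1}^mI_{(j-1)(m+2)+i},\qquad j=1,\ldots,n_b .
\]
If $\T$ consists of the four non-monotone patterns, then $\hat q_j$ is the turning rate of the $j$-th block, on which BMS base their test.

\begin{theorem}\label{thm:cusum}
Under the assumptions of Theorem \ref{thm:opSRD}, if $n_b\sim n/m\to\infty$ and $m/\sqrt n\to\infty$, then
\[
\frac m{\sqrt n}\max_{1\leq k<n_b}\Big|\sum_{j=1}^k\hat q_j-\frac k{n_b}\sum_{j=1}^{n_b}\hat q_j\Big|
\xrightarrow{\D}\sigma_\T\sup_{\tau\in[0,1]}|B(\tau)-\tau B(1)| .
\]
\end{theorem}

\begin{proof}
Put $q=\EE I_1$, $S_k=\sum_{t=1}^k(I_t-q)$ and $N=n_b(m+2)\sim n$. Each block omits two summands, so
\[
\Big|m\sum_{j=1}^k(\hat q_j-q)-S_{k(m+2)}\Big|\leq2n_b=o(\sqrt n),\qquad k\leq n_b .
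\]
Up to $o(1)$, the statistic is thus the maximum of $n^{-1/2}|S_{\lfloor N\tau\rfloor}-\tau S_N|$ over the grid $\tau=k/n_b$. The mesh tends to zero and $B$ is continuous. The claim follows from Theorem \ref{thm:opSRD} and the extended continuous mapping theorem.
\end{proof}

\section{Discussion and outlook}

BMS ask whether their limit theorems extend from orthants to other sets. In our proofs the set enters only through $F_s$. By Lemma \ref{lem:convex}, their density assumption suffices for every finite disjoint union of convex Borel sets, provided the densities are continuous in the long-range dependent case.

If the variance in \eqref{eq:cltLRD} vanishes, the limit is degenerate and higher-order terms become relevant. The doubling inequality is a contraction at every scale $n^H$ with $H>1/2$. It would be interesting to know whether it also shortens the higher-order expansions of \citet{HH96}.

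\appendix
\section*{Appendix}

We use three textbook results.
\begin{itemize}
\item \emph{Doob's inequality.} A square-integrable martingale satisfies $\|\max_{k\leq n}|M_k|\|_2\leq2\|M_n\|_2$.
\item \emph{The martingale invariance principle} \citep[Theorem 23.1]{Bil}. If $(D_t)$ are stationary, ergodic, square-integrable martingale differences, then $n^{-1/2}\sum_{t=1}^{\lfloor n\tau\rfloor}D_t$ converges weakly to $\|D_0\|_2B(\tau)$ in $\D[0,1]$.
\item \emph{Lindeberg's theorem.} For each $n$, let $(\eta_{n,i})_i$ be independent and centered. If $\sum_i\EE\eta_{n,i}^2\to\sigma^2<\infty$ and $\sum_i\EE[\eta_{n,i}^2\bm1(|\eta_{n,i}|>\varepsilon)]\to0$ for all $\varepsilon>0$, then $\sum_i\eta_{n,i}\xrightarrow{\D}\N(0,\sigma^2)$. Infinite rows are allowed, since they can be truncated with an $L^2$ error tending to zero.
\end{itemize}

\section{Proof for short-range dependence}\label{app:SRD}

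\begin{proof}[Proof of Theorem \ref{thm:SRD}]
For $j\geq0$, let $D_{t,j}=\EE_tY_{t+j}-\EE_{t-1}Y_{t+j}$ and $\delta_j=\|D_{0,j}\|_2$. For fixed $j$, the $D_{t,j}$ are stationary martingale differences with $|D_{t,j}|\leq1$.

The vector $\Rb_j-A_j\Zb_0$ is $\F_{-1}$-measurable, and $\EE_{-1}$ gives the best $\F_{-1}$-measurable approximation in $L^2$. By \eqref{eq:forecast}, for $j\geq s$,
\[
\delta_j\leq\|F_j(\Rb_j)-F_j(\Rb_j-A_j\Zb_0)\|_2\leq L\|A_j\|\,\|\Zb_0\|_2 .
\]
Hence $\sum_j\delta_j<\infty$, and $D_t=\sum_jD_{t,j}$ defines square-integrable martingale differences. They are stationary and ergodic, because $D_t$ is a fixed function of $(\Zb_t,\Zb_{t-1},\ldots)$.

Since $\EE_0Y_k$ is centered, \eqref{eq:forecast} also gives $\|\EE_0Y_k\|_2\leq\|F_k(\Rb_k)-F_k(\bo)\|_2\leq L\|\Rb_k\|_2\to0$. Telescoping therefore yields $Y_t=\sum_jD_{t-j,j}$ in $L^2$, so that
\[
\sum_{t=1}^k(Y_t-D_t)=\sum_{j=0}^\infty\Delta_{k,j},\qquad
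\Delta_{k,j}=\sum_{t=1-j}^{k-j}D_{t,j}-\sum_{t=1}^kD_{t,j}.
\]
All but at most $2j$ terms of $\Delta_{k,j}$ cancel, so $|\Delta_{k,j}|\leq2j$. Doob's inequality, applied to each of the two sums, gives $\|\max_{k\leq n}|\Delta_{k,j}|\|_2\leq4\sqrt n\,\delta_j$. By dominated convergence,
\begin{equation}\label{eq:approx}
\frac1{\sqrt n}\bigg\|\max_{k\leq n}\Big|\sum_{t=1}^k(Y_t-D_t)\Big|\bigg\|_2
\leq\sum_{j=0}^\infty\min\Big(\frac{2j}{\sqrt n},\,4\delta_j\Big)\longrightarrow0 .
\end{equation}
The martingale invariance principle now gives the asserted convergence with $\sigma^2=\EE D_0^2$.

Finally, $D_{t,j}$ and $D_{t',j'}$ are orthogonal for $t\neq t'$. Thus $\Cov(Y_0,Y_h)=\sum_j\EE[D_{0,j}D_{0,j+h}]$ for $h\geq0$. The series in the theorem is then a rearrangement of $\sum_{i,j}\EE[D_{0,i}D_{0,j}]=\EE D_0^2$, whose terms are bounded in absolute value by the summable family $\delta_i\delta_j$.
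\end{proof}

\section{Proof for long-range dependence}\label{app:LRD}

We prove the two assertions of Theorem \ref{thm:LRD} in turn. Put $H=1/2+d$.

\subsection{Reduction principle}

\begin{proof}[Proof of \eqref{eq:reduction}]
Since $\nabla F_s$ is bounded and continuous, we may differentiate \eqref{eq:conv} under the expectation. Hence $\bv$ exists, and bounded convergence gives
\begin{equation}\label{eq:grad}
\nabla F_k(\bx)\to\bv\qquad\text{as }(k,\bx)\to(\infty,\bo).
\end{equation}
Let $W_t=Y_t-\bv^\top\Xb_t$, $T_n=\sum_{t=1}^nW_t$ and $\rho_k=(\sum_{j\geq k}\|A_j\|^2)^{1/2}=O(k^{H-1})$.

\medskip
\emph{Step 1: the mean value theorem.} Let $k\geq s$. By \eqref{eq:forecast}, $\EE_0W_k=F_k(\Rb_k)-p-\bv^\top\Rb_k$. This variable is centered, so adding a constant cannot decrease its $L^2$ norm. Therefore
\begin{equation}\label{eq:mvt}
\|\EE_0W_k\|_2\leq\|F_k(\Rb_k)-F_k(\bo)-\bv^\top\Rb_k\|_2\leq\|\varepsilon_k\Rb_k\|_2,
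\qquad\varepsilon_k=\sup_{\|\bx\|\leq\|\Rb_k\|}\|\nabla F_k(\bx)-\bv\| .
\end{equation}
We have $\varepsilon_k\leq2L$. Also $\varepsilon_k\to0$ in probability, by \eqref{eq:grad} and $\|\Rb_k\|_2\leq\rho_k\|\Zb_0\|_2$. Thus $\|\varepsilon_k\|_4\to0$.

Suppose first that $\|\Zb_0\|_4<\infty$, as in BMS. For independent centered vectors, expanding the fourth power gives $\EE\|\sum_j\Ub_j\|^4\leq3(\sum_j\|\Ub_j\|_4^2)^2$. So $\|\Rb_k\|_4=O(\rho_k)$, and
\[
\|\varepsilon_k\Rb_k\|_2\leq\|\varepsilon_k\|_4\|\Rb_k\|_4=o(\rho_k).
\]
With only two moments, fix $\eta>0$. By truncating and centering, write $\Zb_t=\Zb_t'+\Zb_t''$ with both parts centered, $\Zb_t'$ bounded and $\|\Zb_t''\|_2\leq\eta$. The first part contributes $o(\rho_k)$ to $\|\varepsilon_k\Rb_k\|_2$, as just shown. The second contributes at most $2L\eta\rho_k$, and $\eta$ is arbitrary.

In either case $\|\EE_0W_k\|_2=o(k^{H-1})$. Summing over $k\leq n$ gives $\|\EE_0T_n\|_2=o(n^H)$.

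\medskip
\emph{Step 2: doubling.} By stationarity and the Cauchy--Schwarz inequality,
\[
\|T_{2n}\|_2^2=2\|T_n\|_2^2+2\,\EE\big[T_n\,\EE_n(T_{2n}-T_n)\big]\leq2\|T_n\|_2^2+2\|T_n\|_2\|\EE_0T_n\|_2 .
\]
Consequently,
\begin{equation}\label{eq:doubling}
\|T_{2n}\|_2\leq\sqrt2\,\|T_n\|_2+\|\EE_0T_n\|_2 .
\end{equation}
By Step 1, the numbers $x_i=2^{-iH}\|T_{2^i}\|_2$ satisfy $x_{i+1}\leq2^{-d}x_i+o(1)$. Since $2^{-d}<1$, they tend to zero. For general $n$, split $T_n$ into blocks according to the binary expansion of $n$. This gives
\[
\|T_n\|_2\leq\sum_{i\geq0:\;2^i\leq n}2^{iH}x_i=o(n^H).\qedhere
\]
\end{proof}

\begin{remark}
The argument also recovers the rates found in the proof in BMS. Under their hypotheses, the $\nabla F_k$ with $k\geq s$ share a Lipschitz constant $C$. Since $\bv=\EE\nabla F_k(\Rb_k)$, we get $\varepsilon_k\leq C(\|\Rb_k\|+\EE\|\Rb_k\|)$. Then \eqref{eq:mvt} gives $\|\EE_0W_k\|_2=O(\rho_k^2)$, and so $\|\EE_0T_n\|_2=O(n^{2d})$. By \eqref{eq:doubling}, $\|T_n\|_2=O(n^{1/2}+n^{2d})$, with an additional factor $\log n$ if $d=1/4$.
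\end{remark}

\subsection{The linear term}

\begin{proof}[Proof of \eqref{eq:cltLRD}]
Let $\bc_j=A_j^\top\bv$ for $j\geq0$, let $\bc_j=\bo$ for $j<0$, and let $\bc=A_\infty^\top\bv$. By \eqref{eq:reduction}, it suffices to find the limit of
\[
\Lambda_n=n^{-H}\sum_{t=1}^n\bv^\top\Xb_t=\sum_{i\leq n}\bw_{n,i}^\top\Zb_i,\qquad\bw_{n,i}=n^{-H}\sum_{t=1}^n\bc_{t-i}.
\]
The autocovariance of $\bv^\top\Xb_t$ at lag $h\geq0$ is $\gamma(h)=\sum_{j\geq0}\bc_j^\top\Sigma\bc_{j+h}$. The term $j=0$ is $O(h^{d-1})$. Write the remaining sum as an integral, with $j=\lceil hx\rceil$. Since $j^{1-d}\bc_j\to\bc$, dominated convergence gives
\[
h^{1-2d}\gamma(h)\longrightarrow\bc^\top\Sigma\bc\int_0^\infty x^{d-1}(1+x)^{d-1}\,dx=\bc^\top\Sigma\bc\;\frac{\Gamma(d)\Gamma(1-2d)}{\Gamma(1-d)} ,
\]
with a multiple of the integrand as the dominating function. Hence
\[
\sum_i\bw_{n,i}^\top\Sigma\bw_{n,i}=\Var(\Lambda_n)=n^{-2H}\sum_{|h|<n}(n-|h|)\gamma(|h|)
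\longrightarrow\frac{\Gamma(d)\Gamma(1-2d)}{d(2d+1)\Gamma(1-d)}\,\bc^\top\Sigma\bc .
\]
By Euler's reflection formula, the limit equals $C_d\,\bc^\top\Sigma\bc$.

The same computation with the identity matrix in place of $\Sigma$ shows that $\sum_i\|\bw_{n,i}\|^2=O(1)$. Moreover, $\omega_n=\sup_i\|\bw_{n,i}\|=O(n^{d-H})\to0$. The Lindeberg sum is therefore at most
\[
\sum_i\|\bw_{n,i}\|^2\;\EE\big[\|\Zb_0\|^2\,\bm1(\omega_n\|\Zb_0\|>\varepsilon)\big]\longrightarrow0,
\]
and $\Lambda_n\xrightarrow{\D}\N(0,C_d\,\bc^\top\Sigma\bc)$.
\end{proof}

\section{Auxiliary result}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
After a linear change of variables, we may assume that $M$ is the identity. Let $f$ and $\Phi$ be the density and the distribution function of the first coordinate of $\Ub$, and let $g$ be the joint density of the other coordinates.

For $\by\in\RR^{r-1}$, the section $\{z:(z,\by)\in K\}$ is an interval with endpoints $\alpha(\by)\leq\beta(\by)$ in $[-\infty,\infty]$. Put $\alpha=\beta=0$ if it is empty. Both functions are Lebesgue measurable, because projections of convex sets are convex. For $\bx=(x_1,\bx')$,
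\[
G(\bx)=\int\big[\Phi(\beta(\by)-x_1)-\Phi(\alpha(\by)-x_1)\big]\,g(\by-\bx')\,d\by ,
\]
with no integration if $r=1$. Thus $G$ is Lipschitz in $x_1$, with constant $2\sup f$.

If $f$ is continuous, then, with the convention $f(\pm\infty)=0$,
\[
\partial_1G(\bx)=\int\big[f(\alpha(\by)-x_1)-f(\beta(\by)-x_1)\big]\,g(\by-\bx')\,d\by .
\]
This is continuous in $\bx$, since the bracket is bounded and continuous in $x_1$, and translation of $g$ is continuous in $L^1$. The same argument applies to every other coordinate.
\end{proof}

\end{document}
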